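\documentclass[onecolumn,journal,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\def\one{{\mathbb I}}
\def\N{{\mathbb N}}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\cF{{\mathcal F}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Change point detection with a given precision:\\ few decisions and little memory suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random sequence changes its law at an unobserved moment $\theta$. The alarm should come at most $d_2$ steps before and at most $d_1$ steps after $\theta$. For Markov observations and a geometric prior, the known optimal rule consults at every step a boundary which is the limit of an infinite recursion and depends on $d_1+1$ observations. We remove both features and determine the price. For any prior and any dependence between the observations, it suffices to decide at $m$ explicit moments, by a recursion of length $m$. The probability of failure is then at most $1+1/m$ times the minimal one. No other $m$ moments defined by the likelihood ratios guarantee a smaller factor. For $m=1$ the rule is in closed form, and the minimal probability of failure is given by an explicit formula up to the sharp factor $e/(e-1)$. In the Markov model, accuracy $\varepsilon$ is attained with $\varepsilon^{-2/3}$ bits of memory, up to logarithmic factors, and the exponent $2/3$ is optimal.
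\end{abstract}

\begin{center}\small
{\bf AMS Subject Classification:} \emph{Primary:} 60G40; \emph{Secondary:} 62L15; 68W27
\end{center}

\section{Introduction}
\IEEEPARstart{L}{et} the terms of a random sequence $X=\{X_n,n\in\N\}$, $\N=\{0,1,\ldots\}$, be revealed one at a time. They follow one law before a random moment $\theta$ and another law from $\theta$ on. The observer raises a single alarm at a stopping time $\tau$ and succeeds if $-d_1\le\theta-\tau\le d_2$. This version of Shiryaev's disorder problem (see \cite{shi}) goes back to Bojdecki~\cite{boj}, who treated independent observations. Markov observations were studied by Sarnowski and Szajowski~\cite{ss} and, for unequal $d_1,d_2$, by Ochman-Gozdek, Sarnowski and Szajowski~\cite{oss}.

The criterion suits situations where a late alarm is worthless, such as the detection of transient signals (see Tartakovsky et al.~\cite{tar}, who note that the optimality of window-limited procedures is open in a related minimax setting). For windows of one observation, Shewhart's rule is optimal under several criteria (see Pollak and Krieger~\cite{pk}, Moustakides~\cite{mou}).

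For longer windows the solutions are implicit. The rule of \cite{oss} compares a sum of likelihood ratios with $r^*(X_{n-d_1},\ldots,X_n)$, where $r^*=\lim_k r_k$ comes from an integral recursion. Tajer and Heydari~\cite{th} obtain a boundary of this kind for independent data under a run length constraint, and justify a constant boundary to first order in a growing-window limit. Muravlev, Shiryaev and Zhitlukhin~\cite{msz} treat fractional Brownian motion by deep learning and assess threshold rules numerically. The general expansion of Chen and Goldberg~\cite{cg} has absolute error $1/(k+1)$ after $k$ terms, which says little when failures are rare. Our results are not asymptotic, they control the \emph{relative} excess in the probability of failure, and their constants do not depend on the laws of the observations. Theorem~\ref{T1} replaces the limit $r^*$ by a finite recursion and drops the Markov and geometric assumptions of \cite{oss}. Theorem~\ref{T2} replaces the window of observations by a summary whose size is polylogarithmic in $d_1$. Each comes with a converse.

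Several ideas are borrowed. Comparing an accumulated running cost with the cost of stopping, with the constants $2$ and $e/(e-1)$, is the ski rental argument of Karlin et al.~\cite{k88,k94}; for varying prices see Ma and Tzamos~\cite{mt}. Summarizing a sliding window by blocks follows Datar et al.~\cite{dgim}, where arbitrary streams require memory proportional to $1/\varepsilon$. The counting in our memory converse is the usual one for the index problem (see Kremer, Nisan and Ron~\cite{knr}).

Section~\ref{form} describes the model. The theorems are proved in Section~\ref{sol}, with two estimates and the extremal examples left to the Appendix.

\section{Formulation of the problem}\label{form}
Let $X_0=x$ be fixed, let the $X_n$ be real valued and let $\cF_n=\sigma(X_0,\ldots,X_n)$. For $k\in\N\cup\{\infty\}$ let $\bP^k$ be a law under which $(X_1,\ldots,X_n)$ has a density $f_{k,n}$ with respect to $\mu^{\otimes n}$, where $\mu$ is $\sigma$-finite. We require that $f_{k,n}=f_{\infty,n}$ for $n<k$. Under $\bP$ the moment $\theta\in\N$ has an arbitrary distribution $\pi_k=\bP(\theta=k)$, and given $\theta=k$ the observations follow $\bP^k$. This is the \emph{general model}. We put
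\[
\Lambda_{k,n}=\frac{f_{k,n}(X_1,\ldots,X_n)}{f_{\infty,n}(X_1,\ldots,X_n)},\qquad \Lambda_{k,0}=1 .
\]
The \emph{Markov model} of \cite{oss} is the special case with transition density $f^0_x(y)$ before $\theta$, transition density $f^1_x(y)$ from $\theta$ on, and
\[
\pi_0=\pi\in[0,1),\qquad \pi_k=(1-\pi)p^{k-1}q\quad(k\ge1),\qquad q=1-p\in(0,1).
\]
There $\Lambda_{k,n}=\ell_k\cdots\ell_n$, where $\ell_0=1$ and $\ell_n=f^1_{X_{n-1}}(X_n)/f^0_{X_{n-1}}(X_n)$. Note that $\bE^\infty(\ell_n\mid\cF_{n-1})\le1$.

For fixed $d_1,d_2\in\N$ and a stopping time $\tau\le\infty$ let
\[
R(\tau)=1-\bP(-d_1\le\theta-\tau\le d_2),\qquad R^*=\inf_\tau R(\tau).
\]
The first moment at which $f_{\infty,n}(X_1,\ldots,X_n)=0$ is almost surely not smaller than $\theta$, so an alarm at that moment never spoils a success. Every rule is understood to include this alarm. It is therefore enough to describe rules under $\bP^\infty$.

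Two notions refer to the Markov model. A \emph{schedule of length $m$} consists of stopping times $T_1\le\dots\le T_m$ which are nonanticipating functions of $(\ell_n)$. These functions may depend on $\pi,p,d_1,d_2$, but not on $f^0,f^1$. A rule \emph{uses $\beta$ bits} if it has the form
\[
\tau=\inf\{n:(X_n,Y_n)\in A_n\},\qquad Y_n=\psi_n(Y_{n-1},X_{n-1},X_n),
\]
where $Y_0$ is constant, each $Y_n$ takes at most $2^\beta$ values, and $A_n$, $\psi_n$ are arbitrary measurable sets and maps.

We use two standard facts of optimal stopping (see \cite{shi}). A problem with finitely many stages is solved by backward induction. Next, let the total cost consist of a running cost and a terminal cost, both functions of time and of the state of a Markov process. If it is dominated by an integrable variable and converges to the cost of never stopping, then a first entrance time of the space-time process is optimal among all $\tau\le\infty$.

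\section{Solution of the problem}\label{sol}
We shall work with
\begin{gather*}
a_n=\pi_{n-d_1}\Lambda_{n-d_1,n},\qquad b_n=\bP(\theta>n+d_2),\qquad C(t)=\sum_{n<t}a_n+b_t,\\
Q_n=\sum_{j=0}^n\frac{a_j}{b_j},\qquad n_0=\inf\{n:b_n=0\}\le\infty .
\end{gather*}
Here $a_n=0$ for $n<d_1$, $b_\infty=0$, $Q_n=0$ for $n<0$, and $a_j/b_j=\infty$ when $b_j=0$. In the Markov model with $\pi=0$ the statistic $Q_n$ is a cumulative sum of moving likelihood ratios:
\[
Q_n=\frac{q}{p^{\,d_1+d_2+1}}\sum_{j=d_1+1}^n\ell_{j-d_1}\cdots\ell_j .
\]
The first lemma expresses the risk under the law without disorder.

\begin{lemma}\label{Lcost}
For every rule, $R(\tau)=\bE^\infty C(\tau)$. For $t>n_0$ we have $C(t)\ge C(n_0)$, and for $t\le n_0$
\begin{equation}\label{mix}
C(t)=\sum_{N\ge1}\pi_{N+d_2}C_N(t),\qquad\text{where } C_N(t)=Q_{(t\wedge N)-1}+\one_{\{t<N\}}.
\end{equation}
\end{lemma}
\begin{proof}
The measures $\bP^k$ and $\bP^\infty$ agree on $\cF_{k-1}$. Hence the probability of an early alarm is $\sum_k\pi_k\bP^\infty(\tau+d_2<k)=\bE^\infty b_\tau$. On $\{\tau>k+d_1\}$ the density $f_{\infty,k+d_1}$ is positive. Hence the probability of a late alarm is
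\[
\sum_k\pi_k\bE^\infty(\Lambda_{k,k+d_1};\tau>k+d_1)=\bE^\infty\sum_{n<\tau}a_n .
\]
The second assertion holds because $a_n\ge0$. To get (\ref{mix}), write $a_n=(a_n/b_n)b_n$ for $n<n_0$, substitute $b_n=\sum_{N>n}\pi_{N+d_2}$ and exchange the sums.
\end{proof}

Fix $m\ge1$. The decisions will be taken when $Q_n$ crosses harmonic levels:
\begin{equation}\label{levels}
h_0=0,\qquad h_i=\frac1m+\frac1{m-1}+\dots+\frac1{m-i+1},\qquad T_i=\inf\{n:Q_n>h_i\},\quad 1\le i\le m.
\end{equation}
Clearly $T_i\le n_0$. Let $i(t)$ be the least $i$ such that $T_i\ge t$ or $i=m$. Put
\[
c=1+\frac1m,\qquad G_j=c\,\frac{m-j}{m-j+1}\quad(0\le j\le m),\qquad g_j=G_{j-1}-G_j .
\]
Since $G_0=1$ and $G_m=0$, the numbers $g_1,\ldots,g_m$ form a probability vector.

\begin{lemma}\label{Lharm}
On every path and for every $t\le n_0$,
\[
\sum_{i=1}^m g_i\,C(T_{i\wedge i(t)})\le c\,C(t).
\]
\end{lemma}
\begin{proof}
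First we check that
\begin{equation}\label{ident}
\sum_{i\le j}g_i(h_i+1)+G_jh_j=ch_j,\qquad 0\le j\le m.
\end{equation}
Both sides vanish for $j=0$. With $r=m-j+1$, the increment of the left side from $j-1$ to $j$ is
\[
g_j+G_{j-1}(h_j-h_{j-1})=\frac{c}{r(r+1)}+\frac c{r+1}=\frac cr=c(h_j-h_{j-1}).
\]

By (\ref{mix}) it suffices to prove the lemma for each $C_N$. Let $y=Q_{(t\wedge N)-1}$ and let $j$ be the number of indices $i\ge1$ with $h_i<y$. Then $h_j\le y$, and $T_i<t\wedge N$ exactly when $i\le j$. We always have $C_N(T_i)\le h_i+1$, and $i\wedge i(t)=i$ for $i\le j$. If $j=m$, the sum is at most $ch_m\le cy\le cC_N(t)$ by (\ref{ident}). Let $j<m$, so that $i(t)>j$.

If $t\ge N$, then for $i>j$ we have $T_{i\wedge i(t)}\ge N$ and $C_N(T_{i\wedge i(t)})=y$. By (\ref{ident}) the sum is at most
\[
ch_j+G_j(y-h_j)\le cy=cC_N(t).
\]
If $t<N$, then $i(t)=j+1$, and the sum is at most
\[
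ch_j+G_j\Bigl(1+\frac1{m-j}\Bigr)=c(h_j+1)\le c(y+1)=cC_N(t).\qedhere
\]
\end{proof}

The recursion which takes the place of $r^*=\lim_kr_k$ is
\begin{equation}\label{rec}
u_m=b_{T_m},\qquad
u_i=\min\Bigl\{b_{T_i};\ \bE^\infty\Bigl(\sum_{T_i\le n<T_{i+1}}a_n+u_{i+1}\Bigm|\cF_{T_i}\Bigr)\Bigr\},\quad i=m-1,\ldots,1 .
\end{equation}
We can now state the first of our two results.

\begin{theorem}\label{T1}
(a) In the general model let $\tau_m=T_\iota$, where $\iota=\min\{i:u_i=b_{T_i}\}$. Then
\[
R(\tau_m)\le\Bigl(1+\frac1m\Bigr)R^* .
\]
In particular, $\tau_1=\inf\{n:Q_n>1\}$ fails at most twice as often as the best rule.

(b) Let $R_m=\bE^\infty(\sum_{n<T_1}a_n+u_1)$ and $\underline R=\bE\min\{1,Q_{\theta-d_2-1}\}$. The maximal probability of success is $1-R^*$, where
\[
\frac m{m+1}R_m\le R^*\le R_m,\qquad \underline R\le R^*\le\frac e{e-1}\,\underline R .
\]
Neither constant in the second pair of inequalities can be improved.

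(c) Let $\eta>0$. There are $\pi,p,d_1,d_2$ with the following property. For every schedule of length $m$ there is a finite-state Markov model with $R^*>0$ in which every rule with values in $\{T_1,\ldots,T_m,\infty\}$ has $R(\tau)\ge(1+1/m-\eta)R^*$.
\end{theorem}
\begin{proof}
Part (a). The costs $C(t)$ are dominated by $1+\sum_na_n$, which has $\bP^\infty$-mean at most $2$. Formula (\ref{rec}) is the backward induction for the sequence $C(T_i)$ and the filtration $(\cF_{T_i})_{i\le m}$, with the cost already paid subtracted. Thus $R(\tau_m)=R_m\le\bE^\infty C(T_\kappa)$ for every stopping index $\kappa$ of this filtration. Take any rule $\tau$; by Lemma~\ref{Lcost} we may assume $\tau\le n_0$. As $\{\tau\le T_i\}\in\cF_{T_i}$, each $i\wedge i(\tau)$ is a stopping index. Lemma~\ref{Lharm} gives
\[
R_m\le\sum_ig_i\,\bE^\infty C(T_{i\wedge i(\tau)})\le cR(\tau).
\]

Part (b). The first pair of inequalities has just been proved. Since $Q_{N-1}$ has the same law under $\bP^{N+d_2}$ and $\bP^\infty$,
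\[
\underline R=\sum_{N\ge1}\pi_{N+d_2}\bE^\infty\min\{1,Q_{N-1}\}.
\]
The bound $C_N(t)\ge\min\{1,Q_{N-1}\}$ yields $\underline R\le R^*$. For the other direction we use the random threshold of \cite{k94}. Let $T(h)=\inf\{n:Q_n>h\}$ and $y=\min\{1,Q_{N-1}\}$. Then
\[
\int_0^1C_N(T(h))\frac{e^h\,dh}{e-1}\le\int_0^y\frac{(h+1)e^h}{e-1}\,dh+y\int_y^1\frac{e^h}{e-1}\,dh=\frac{ey}{e-1}.
\]
By (\ref{mix}), an average of the risks $R(T(h))$ is at most $\frac e{e-1}\underline R$.

For sharpness take $f^0=f^1$ and $\pi=d_1=0$. If $d_2=0$ and $q\to0$, then $R^*=1-q\to1$. Meanwhile $Q_{\theta-1}=q(\theta-1)/p$ tends in law to a standard exponential variable, so $\underline R\to1-1/e$. If instead $p^{d_2+1}\le q$, then $Q_1\ge1$ and $\underline R=b_1=R(1)$.

Part (c) follows from Lemma~\ref{Lsched}.
\end{proof}

We turn to the memory, in the Markov model. Let $D=d_1+1\ge2$ and $0<\omega,\delta\le1/4$. Cut $\N$ into consecutive \emph{segments} of $D$ integers. For $k$ in a segment $I$, and for $A\subset\N$, put
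\[
\rho_k=\pi_k+\frac\delta D\,\bP(\theta\in I),\qquad \rho(A)=\sum_{k\in A}\rho_k,\qquad z_{k,n}=\rho_k\Lambda_{k,n},\qquad z_{A,n}=\sum_{k\in A}z_{k,n}.
\]
Then $\rho(\N)\le2$ and $\rho_k\ge\delta\rho(I)/(2D)$. For a fixed $A$, the sequence $z_{A,n}$ is a nonnegative $\bP^\infty$-supermartingale starting from $\rho(A)$. Let $[v]$ denote $v$ rounded down to an integer power of $\exp(\omega^3/D)$, with $[0]=0$, and let
\[
K=\lceil50\,\omega^{-2}\log(2D/\delta^2)\rceil .
\]

For $\min I\le n\le\max I+d_1$ the detector keeps a list for the segment $I$, so at most two lists exist at a time. A list consists of \emph{blocks}, which are intervals $B\subset I$, each with a stored weight $\hat z_B$. It starts empty and not frozen. At time $n$ it is updated as follows.
\begin{enumerate}
\item Suppose the list is not frozen. If no block is open, open an empty one with start $s=n$, weight $0$ and an auxiliary number $y=1$. Its planned end $\bar s$ is the first $t\ge s$ in $I$ with $\rho([s,t])\ge\omega^2F$, where $F$ is the present sum of the weights in the list; if there is no such $t$, then $\bar s=\max I$. In either case, \emph{admit} $n$: add $n$ to the open block and $\rho_n$ to its weight.
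\item Replace each weight $\hat z_B$ by $[\hat z_B\ell_n]$. If a block is open, replace $y$ by $[y\ell_n]$.
\item Suppose the list is not frozen. Close the open block if $|y-1|>\omega$ or $n=\bar s$. If $n=\max I$, or the sum of the weights exceeds $\rho(I)/\delta$, close it in any case and freeze the list.
\item If the list is not frozen and has $K+1$ closed blocks, delete the oldest one (an \emph{overflow}). Then delete the oldest block, open or not, as long as its weight is below $\delta\rho(I)/D$.
\end{enumerate}
After the update let $k=n-d_1$. Define $\hat a_n=\hat z_B\,\rho_k/\rho(B)$ if $k$ lies in a block $B$ of a list, and $\hat a_n=0$ otherwise. Spreading the weight of a block in proportion to $\rho_k$ misplaces a fraction of order $\omega$ of a fraction of order $\omega^2$ of the total. This is why about $\omega^{-2}$ blocks give accuracy $\omega^3$.

A weight is rounded fewer than $2D$ times, and $y$ at most $D$ times. Therefore every block $B$ in a list, with start $s$, satisfies
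\begin{equation}\label{round}
\tfrac12z_{B,n}\le e^{-2\omega^3}z_{B,n}\le\hat z_B\le z_{B,n},\qquad
1-\omega\le\Lambda_{s,k-1}\le1+2\omega\quad(k\in B).
\end{equation}
All constants implied by $O(\cdot)$ below are absolute.

\begin{lemma}\label{Lsum}
For every stopping time $\tau$, each of the numbers $\bE^\infty\sum_{n<\tau}a_n$ and $\bE^\infty\sum_{n<\tau}\hat a_n$ is at most $1+O(\omega^3)$ times the other, plus $O(\delta)$.
\end{lemma}
\begin{proof}
For an admitted $k\in I$ let $B(k)$ be its block at the moment of closing or deletion. It is known by time $\max I\le k+d_1$. With $k=n-d_1$ put
\[
a^1_n=z_{k,n},\qquad a^2_n=\frac{\rho_k}{\rho(B(k))}\,z_{B(k),n}
\]
if $k$ was admitted, and $a^1_n=a^2_n=0$ otherwise. We pass from $a$ to $\hat a$ in three steps.

\emph{From $a$ to $a^1$.} If $k\in I$ is not admitted, then $z_{I,n}>\rho(I)/\delta$ for some $n<k$. Non-admission is thus an event of $\cF_{k-1}$ with $\bP^\infty$-probability at most $\delta$, by the maximal inequality. Hence
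\[
\bE^\infty\sum_n|a_n-a^1_n|\le\sum_k(\rho_k-\pi_k)+\delta\rho(\N)\le3\delta .
\]

\emph{From $a^1$ to $a^2$.} Let $H^i_n=\sum_{j\le n}a^i_j\Lambda_{j+1,n}$ and $t=n-d_1$. Then $H^1_n$ is the sum of $z_{k,n}$ over the admitted $k\le t$, and $H^2_n$ is the corresponding sum of $\rho_kz_{B(k),n}/\rho(B(k))$. A block contained in $[0,t]$ contributes equally to both. At most one other block contributes, namely $[s,s']$ with $s\le t<s'$. For $k$ in this block both summands equal $\rho_k\Lambda_{s,n}(1+O(\omega))$, by (\ref{round}). Moreover $\rho([s,t])<\omega^2F$, because $t<\bar s$. So
\[
|H^1_n-H^2_n|=O(\omega^3)F\Lambda_{s,n}.
\]
By (\ref{round}), the blocks preceding $s$ contribute at least $F\Lambda_{s,n}$ to both sums. Hence each of $H^1_n,H^2_n$ is at most $1+O(\omega^3)$ times the other. Since $a^2_n=O(a^1_n)$, both sequences have integrable sums. Lemma~\ref{Lmono} transfers the two inequalities to $\bE^\infty\sum_{n<\tau}a^i_n$.

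\emph{From $a^2$ to $\hat a$.} We have $\hat a_n\le a^2_n$. Also $a^2_n\le e^{2\omega^3}\hat a_n$, unless the block of $n-d_1$ has been deleted by time $n$. Number the at most $D$ blocks of $I$ in order of creation. Let $B$ be the one with a given number and $\nu$ its deletion time. The shares $\rho_k/\rho(B)$ are known at time $\nu$ and add up to one. By the supermartingale property, the terms $a^2_n$ lost with $B$ have expected sum at most $\bE^\infty(z_{B,\nu};\nu<\infty)$. Deletion for small weight contributes at most $2\delta\rho(I)/D$ to this expectation. Overflow contributes at most $\delta\rho(I)/D$, by Lemma~\ref{Lover}. The total over all blocks and segments is at most $6\delta$.
\end{proof}

\begin{theorem}\label{T2}
There are absolute constants $c_1,c_2>0$ with the following properties.

(a) In every Markov model with $D=d_1+1\ge2$, and for all $\varepsilon,\delta\in(0,1/2)$, some rule with
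\[
R(\tau)\le(1+\varepsilon)R^*+\delta
\]
uses at most
\[
c_1\,\varepsilon^{-2/3}\,\log\frac D\delta\,\log\Bigl(\frac D\varepsilon\log\frac D{q\delta}\Bigr)\quad\text{bits.}
\]

(b) For every sufficiently small $\varepsilon>0$ there is a finite-state Markov model, with $d_1$ and $1/q$ of order $\varepsilon^{-2/3}$, in which every rule with $R(\tau)\le(1+\varepsilon)R^*+\varepsilon$ needs at least $c_2\varepsilon^{-2/3}$ bits.
\end{theorem}
\begin{proof}
Part (a). Let $Y_n$ be the content of the lists. Under $\bP^\infty$ the triple $(n,X_n,Y_n)$ is a Markov process, and $\hat a_n$ is a function of $(n,Y_n)$. Let $\hat\tau$ be the entrance time which minimizes $\bE^\infty(\sum_{n<\tau}\hat a_n+b_\tau)$. Lemma~\ref{Lcost} and two applications of Lemma~\ref{Lsum} give
\[
R(\hat\tau)\le(1+O(\omega^3))R^*+O(\delta).
\]
Let $\zeta$ be the first $n$ at which a stored weight exceeds $b_n/\delta$, and take $\tau=\hat\tau\wedge\zeta$. Then
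\[
R(\tau)-R(\hat\tau)\le\bE^\infty b_\zeta\le\delta\,\bE^\infty(z_{\N,\zeta};\zeta<\infty)\le2\delta .
\]

It remains to count the values of $Y_n$ for $n<\zeta$; one extra value records a forced alarm. A weight in the list of $I$ is at most
\[
b_n/\delta\le\bP(\theta>\min I)/\delta=\pi_{\min I+1}/(q\delta)\le\rho(I)/(q\delta).
\]
The oldest block $B$ has weight at least $\delta\rho(I)/D$. Let $B'$ be a later block with start $s$. The list was not frozen at time $s-1$, so $z_{B,n}\le2\rho(I)\Lambda_{s,n}/\delta$, whereas $z_{B',n}\ge\rho_s\Lambda_{s,n}$. Consequently all weights are at least $\delta^3\rho(I)/(8D^2)$. A weight thus has $O(D\omega^{-3}\log\frac D{q\delta})$ possible values. The same bound covers $y$, $\bar s$ and the endpoints of a block. There are at most $2(K+1)$ blocks. The assertion follows on taking $\omega^3$ to be a small constant multiple of $\varepsilon$ and dividing $\delta$ by a constant.

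Part (b). Apply Lemma~\ref{Lmem} with the largest even $M$ such that $c_3M^{-3/2}>2\varepsilon$, and use $R^*\le1$.
\end{proof}

\appendix[Lemmata]

\begin{lemma}\label{Lmono}
In the Markov model let $(v_n)$ be adapted, with $\bE^\infty\sum_n|v_n|<\infty$. If $H_n=\sum_{j\le n}v_j\Lambda_{j+1,n}\ge0$ for all $n$, then $\bE^\infty\sum_{n<\tau}v_n\ge0$ for every stopping time $\tau$.
\end{lemma}
\begin{proof}
We have $v_n=H_n-\ell_nH_{n-1}$ with $H_{-1}=0$, and
\[
\bE^\infty(\ell_nH_{n-1};\tau>n)\le\bE^\infty(\ell_nH_{n-1};\tau>n-1)\le\bE^\infty(H_{n-1};\tau>n-1).
\]
Summation gives $\sum_{n\le N}\bE^\infty(v_n;\tau>n)\ge\bE^\infty(H_N;\tau>N)\ge0$. Now let $N\to\infty$.
\end{proof}

\begin{lemma}\label{Lover}
Let $B$ be the block of $I$ with a given number in the order of creation, and $\nu$ its deletion time. Then
\[
\bE^\infty(z_{B,\nu};\ B\text{ is deleted by overflow})\le\delta\rho(I)/D .
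\]
\end{lemma}
\begin{proof}
Let $\nu_0,\nu_1,\ldots$ be the closing times of $B$ and of the blocks which follow it. Let $\Gamma_0=\{\nu_0<\infty\}$. Let $\Gamma_i\subset\Gamma_{i-1}$ be the event that, in addition, the $i$-th successor is opened while $B$ is in the list and is closed without freezing the list. For $n\ge\nu_0$ put
\[
\Phi_n=z_{[\min B,n],n},\qquad \Psi_n=z_{B,n}/\sqrt{\Phi_n}\qquad(0/0=0).
\]
On $\Gamma_i$ write $s=\nu_{i-1}+1$, $t=\nu_i$ and $L=\Lambda_{s,t}$. Then $z_{B,t}=Lz_{B,s-1}$, and (\ref{round}) gives $\Phi_t\ge L\bigl(\Phi_{s-1}+\rho([s,t])/2\bigr)$. Thus
\[
\Psi_t\le\Psi_{s-1}\sqrt L\,\Bigl(1+\frac{\rho([s,t])}{2\Phi_{s-1}}\Bigr)^{-1/2}.
\]
The block $[s,t]$ was closed for one of two reasons. If $|y-1|>\omega$, then $|L-1|\ge\omega/2$, so $|L-1|/(L+1)\ge\omega/5$ and
\[
\sqrt L=\frac{1+L}2\sqrt{1-\Bigl(\frac{L-1}{L+1}\Bigr)^2}\le\frac{1+L}2\Bigl(1-\frac{\omega^2}{50}\Bigr).
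\]
Otherwise $\rho([s,t])\ge\omega^2F\ge\omega^2\Phi_{s-1}/2$, because $B$ and all later blocks were in the list at time $s-1$. We then use $\sqrt L\le(1+L)/2$ and $(1+\omega^2/4)^{-1/2}\le1-\omega^2/50$. In both cases
\[
\Psi_{\nu_i}\le\Bigl(1-\frac{\omega^2}{50}\Bigr)\frac{1+L}2\,\Psi_{\nu_{i-1}}\qquad\text{on }\Gamma_i .
\]
Optional stopping gives $\bE^\infty(L\one_{\Gamma_i}\mid\cF_{\nu_{i-1}})\le1$. Also $\Psi_{\nu_0}=\sqrt{z_{B,\nu_0}}\le\sqrt{z_{I,\nu_0}}$. By induction and Jensen's inequality,
\[
\bE^\infty(\Psi_{\nu_K};\Gamma_K)\le e^{-K\omega^2/50}\sqrt{\rho(I)}\le\frac{\delta^2}{2D}\sqrt{\rho(I)} .
\]
If $B$ is deleted by overflow, then $\Gamma_K$ occurs and $\nu=\nu_K$. The list is not frozen, so $\Phi_\nu\le2\rho(I)/\delta$. Hence $z_{B,\nu}\le\Psi_{\nu_K}\sqrt{2\rho(I)/\delta}$, and the bound follows.
\end{proof}

To specify a finite-state example we give the chain under $\bP^\infty$ and the values $\ell_n=\lambda(X_{n-1},X_n)\ge0$, with conditional mean at most one. We then set $f^1_x(y)=\lambda(x,y)f^0_x(y)$ and send the missing mass to a new absorbing state. A finite time counter is included in the state, so the chains are homogeneous.

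\begin{lemma}\label{Lsched}
Let $d_1=0$, $\pi=q$, $w=qp^{-d_2-1}$, $A>0$ and $n_1=\lceil((m+1)A+1)/w\rceil$. For every schedule of length $m$ there is a finite-state model with $R^*>0$ in which each rule with values in $\{T_1,\ldots,T_m,\infty\}$ satisfies
\[
\frac{R(\tau)}{R^*}\ge p^{n_1}\Bigl(1+w-\frac A{(1+A)(m+1)}\Bigr)^{-1}.
\]
The right side can be made arbitrarily close to $1+1/m$.
\end{lemma}
\begin{proof}
Here $C(t)/b_0=w\sum_{n<t}p^n\ell_n+p^t$. Let $t_1\le\dots\le t_m$ be the values of the schedule on the sequence $\ell\equiv1$, and put $t_0=0$, $t_{m+1}=\infty$. Let $j\le m$ be the least index with $w(t_{j+1}-t_j)\ge A$, so that $wt_j\le mA$. Define
\[
\Delta_r=w(t_r-t_{r-1})\quad(1\le r\le j),\qquad\Delta_{j+1}=A,\qquad S_i=\prod_{r=2}^{i+1}(1+\Delta_r)^{-1}\quad(0\le i\le j).
\]
Write $V=1+\Delta_1$. Since $\Delta_rS_{r-1}=S_{r-2}-S_{r-1}$ for $r\ge2$,
\begin{equation}\label{tele}
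\sum_{r\le i}\Delta_rS_{r-1}+S_{i-1}=V,\qquad1\le i\le j+1 .
\end{equation}
Put $S(n)=S_i$, where $i$ is the number of those $t_1,\ldots,t_j$ which are smaller than $n$. Under $\bP^\infty$ let the chain follow a deterministic path until a moment $\nu\le\infty$ with $\bP^\infty(\nu>n)=S(n)$, when it jumps to an absorbing state. Let $\ell_n=\one_{\{n<\nu\}}$. Finitely many states suffice, because $S(n)$ is constant for $n>t_j$.

A rule stops on the deterministic path at some fixed $t\le\infty$. Its risk is at least $b_0J_p(t)$, where
\[
J_p(t)=w\sum_{n<t}p^nS(n)+p^tS(t).
\]
Equality holds if it never stops at or after $\nu$. In particular $R^*>0$.

For a scheduled rule, $t\in\{t_1,\ldots,t_m,\infty\}$. For $i\le j$ we have
\[
w\sum_{n<t_i}S(n+1)=\sum_{r\le i}\Delta_rS_{r-1}.
\]
As $S$ is nonincreasing and $S(t_i)\ge S_{i-1}$, formula (\ref{tele}) gives $J_1(t_i)\ge V$ for $1\le i\le j$. Its case $i=j+1$ gives $J_1(t)\ge V$ for finite $t\ge t_{j+1}$. It also gives $w\sum_{n<n_1}S(n)\ge V$, because $w(n_1-t_j)\ge A+1$. Considering $t\le n_1$ and $t>n_1$ separately, we obtain $R(\tau)\ge b_0p^{n_1}V$.

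On the other hand,
\[
\sum_{i=0}^j\Delta_{i+1}S_i=V-S_j\ge\frac{VA}{1+A},
\]
so some $i\le j$ has $\Delta_{i+1}S_i\ge VA/((1+A)(m+1))$. For this $i$,
\[
R^*/b_0\le J_1(t_i+1)\le w+\sum_{r\le i}\Delta_rS_{r-1}+S_i=w+V-\Delta_{i+1}S_i .
\]
Since $V\ge1$, the stated inequality follows. Finally let $q\to0$, choosing $d_2$ so that $w\sim\sqrt q$. Then $w\to0$ and $p^{n_1}\to1$. It remains to take $A$ large.
\end{proof}

\begin{lemma}\label{Lmem}
There is an absolute constant $c_3>0$ such that for every large even $M$ some finite-state model with $\pi=0$, $d_1=4M+1$ and $q=e^{-24}/(4M)$ has the following property. Every rule using at most $M/200$ bits satisfies $R(\tau)\ge R^*+c_3M^{-3/2}$.
\end{lemma}
\begin{proof}
Let $\omega=M^{-1/2}$. Under $\bP^\infty$ let $\xi_1,\ldots,\xi_{4M}$ be independent signs with $\bP^\infty(\xi_n=1)=1/(1+e^\omega)$. For $n\le4M$ the state is the word $\xi_1\ldots\xi_n$, and $\ell_n=pe^{\omega\xi_n}$, which has mean $p$. With $U_n=\xi_1+\dots+\xi_n$ we have
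\[
\pi_k\Lambda_{k,4M}=\chi\gamma_k,\qquad\text{where }\gamma_k=e^{-\omega U_{k-1}},\quad\chi=qp^{4M}e^{\omega U_{4M}}.
\]
Split the word into $M$ groups of four signs. At time $4M+1$ each group equal to $(+,-,-,+)$ or $(-,+,+,-)$ is replaced by a star. The resulting word $W$ is the new state, and $\ell_{4M+1}=1$. Given $W$, the first signs of the starred groups are independent and fair.

The two patterns have partial sums $(1,0,-1,0)$ and $(-1,0,1,0)$. Hence $W$ determines $\chi$, all $U_{4i}$ and all sums $\sum_{k\le4i-3}\gamma_k$. For a starred group $i$,
\[
\sum_{k\le4i-2}\gamma_k=\Sigma_i(1-\xi_{4i-3}\alpha_i),\qquad
\Sigma_i=\sum_{k\le4i-3}\gamma_k+\gamma_{4i-3}\cosh\omega,\qquad
\alpha_i=\frac{\gamma_{4i-3}\sinh\omega}{\Sigma_i},
\]
and $\Sigma_i,\alpha_i$ are functions of $W$.

Call $W$ good if $\max_i|\omega U_{4i}|\le10$. The mean of $\omega U_n$ lies in $[-2,0]$ and its variance is at most $4$. By Kolmogorov's inequality, $W$ is good with probability at least $15/16$. For good $W$ we have $|\omega U_n|\le12$ for all $n\le 4M$, whatever the hidden signs are. So for a starred $i>M/2$ and $k\le4i-2$,
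\begin{equation}\label{good}
\gamma_k/\Sigma_i\ge q,\qquad\alpha_i\ge q\omega,\qquad\chi\Sigma_i\ge e^{-48}/4 .
\end{equation}
Let $n_2=4M+2=d_1+1$. Take the least $d_2$ for which $b:=b_{n_2}=p^{n_2+d_2}\le e^{-48}/4$. Then $b\ge e^{-48}/8$.

At time $n_2$ the chain draws $i$ uniformly from $\{M/2+1,\ldots,M\}$, and afterwards it moves deterministically. If $W$ is not good or group $i$ is not starred, put $\ell_n=0$ for all $n\ge n_2$; then $C(\infty)=0$. Otherwise let $e_i=4i-2+d_1$ and put
\[
\ell_{n_2}=\frac b{\chi\Sigma_i}\le1,\qquad\ell_n=1\quad(n_2<n\le e_i),\qquad\ell_n=0\quad(n>e_i).
\]
In this case $a_n=b\gamma_{n-d_1}/\Sigma_i\ge qb\ge b_n-b_{n+1}$ for $n_2\le n\le e_i$, and the other $a_n$ vanish. Therefore
\[
C(t)\ge C(n_2)=b\quad(t\le e_i),\qquad C(t)\ge C(\infty)=b(1-\xi_{4i-3}\alpha_i)\quad(t>e_i).
\]
An observer who remembers the signs attains $\min_tC(t)$ on every path, so $R^*=\bE^\infty\min_tC(t)$. Read the event $\{\tau>e_i\}$ as the guess $\xi_{4i-3}=1$, and its complement as the guess $\xi_{4i-3}=-1$. By (\ref{good}), a wrong guess costs at least $bq\omega$ above the minimum.

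Let $\tau$ use $\beta\le M/200$ bits. Let $Z$ consist of $Y_{4M+1}$ and the indicator of $\{\tau\le4M+1\}$. The guess is a function of $(Z,W,i)$. Suppose $W$ has $r$ stars in its second half. For a fixed value of $Z$, Hoeffding's inequality shows that the corresponding vector of $r$ guesses has fewer than $r/4$ errors with probability at most $e^{-r/8}$, given $W$. Hence the actual vector has fewer than $r/4$ errors with conditional probability at most $2^{\beta+1}e^{-r/8}$.

The probability of a star tends to $1/8$, so $r\ge M/20$ with probability tending to one. Thus, for large $M$, with probability at least $1/2$ the word $W$ is good and at least $M/80$ guesses are wrong. The independent index $i$ then selects a wrong guess with probability at least $1/40$. We conclude that $R(\tau)-R^*\ge bq\omega/80\ge c_3M^{-3/2}$.
\end{proof}

\section*{Final remarks}
The two reductions can be combined. The proof of Theorem~\ref{T1}(a) applies to $\hat a$ in place of $a$, and the resulting rule with $m$ decisions keeps one cumulative sum besides the lists. An atom of the prior at zero needs no separate treatment. By contrast, the rule stated in \cite{oss} never stops before $d_1+1$ and always fails on $\{\theta=0\}$, so for $\pi>1/2$ it is beaten by $\tau=0$.

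The usual simple rules have no guarantee like that of $\tau_1$. Take $\pi=d_1=0$, a small $\eta>0$, $q=\eta^2$, and $d_2$ with $w=qp^{-d_2-1}\ge1$. Let $X_1$ select one of two branches. On the first, of $\bP^\infty$-probability $1-\eta$, let $\ell_1=2\eta/w$ and $\ell_n=0$ afterwards. On the second let $\ell_n=\eta/w$ for all $n\ge1$. Stopping at time $1$ on the second branch only shows that $R^*\le3\eta b_1$. Never stopping on the second branch costs at least $b_1$. A constant threshold on $\ell_n$, on the CUSUM statistic or on the posterior probability that is ever reached on the second branch is reached by time $1$ on the first, at a cost of at least $(1-\eta)b_1$. All these rules therefore lose a factor of at least $(1-\eta)/(3\eta)$.

Our relative bounds concern the probability of failure; for the probability of success they give additive bounds. We have not estimated the work needed to evaluate the expectations in (\ref{rec}). For the models of Theorem~\ref{T2}(b), a factor of order $\log^2(1/\varepsilon)$ separates the two memory bounds. Both converses use Markov dependence, and we do not know whether they hold for independent observations.

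\end{document}
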